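# ON THE REMOVAL OF THE CONVERGENCE DELAY IN INEXACT MATRIX SPLITTING ITERATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact inner solves can limit the accuracy of a stationary splitting iteration and delay its convergence. The residual-updating implementation is known to remove the first effect. We ask whether a mathematically equivalent implementation can also remove the second when the inner tolerance is fixed. We consider all implementations that start each inner solve from an affine combination of finitely many earlier iterates. Let $A=M-N$ and $0<\rho=\rho(M^{-1}N)<1$. For inner solves with normwise backward error $\tau$, the exact convergence factor $\rho$ can be retained if $\tau\|M\|$ is below the geometric mean of $\sigma_{\min}(zM-N)$ over the circle $|z|=\rho$. Above this value, no choice of the combination, however adaptive, avoids a delay in the worst case over admissible inner solves and block diagonal copies of the splitting. For Hermitian splittings with positive definite $M$, and inner solves that reduce the energy norm of the error by a factor $\delta$, the sharp worst-case threshold is $\delta=\operatorname{sech}\mu(\rho)$, where $\mu$ is the Grötzsch modulus. This threshold tends to one as $\rho\to1$. Below it, Galerkin projection onto a number of earlier iterates that is independent of the dimension retains the factor $\rho$. Three iterates suffice when $\delta<\rho/(2+\rho)$.

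**Key words.** matrix splitting, inner/outer iteration, convergence delay, backward error, initial guess, conformal mapping

**AMS subject classifications.** 65F10, 65G50, 30E10

## 1. Introduction

Let the linear system

$$Ax=b,\qquad A\in\mathbb C^{n,n},\quad b\in\mathbb C^n, \tag{1.1}$$

be solved by the iteration $Mx_k=Nx_{k-1}+b$, where $A=M-N$, the matrix $M$ is nonsingular, and $G=M^{-1}N$ has spectral radius $\rho<1$. When the systems with $M$ are themselves solved iteratively, two things can be lost: the attainable accuracy and the convergence factor $\rho$. Bai and Rozložník [4], extending the rounding error analysis of Higham and Knight [13], showed that the first loss depends on the implementation. With a fixed inner backward error $\tau$, the direct-splitting scheme attains an accuracy proportional to $\tau$. The mathematically equivalent residual-updating scheme attains an accuracy proportional to the unit roundoff.

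The second loss is usually accepted as the price of a fixed tolerance. Golub and Overton [9] bound it for the Richardson and Chebyshev iterations, and Birken [5] compares inner stopping criteria for fixed point iterations. The exact rate is recovered by letting the tolerances tend to zero [3], and the cost of varying tolerances is studied in [8]. Recent analyses of mixed-precision stationary iterations [19, 22] obtain nearly the exact rate when the lower-precision errors are small enough.

The two schemes of [4] differ only in the vector to which the inner solver adds its correction, namely zero or $x_{k-1}$. Any other vector gives a further equivalent implementation. Combinations of earlier solutions are well established as initial guesses for sequences of linear systems; see Fischer [6] and [1, 11]. The estimates in [1, 11] concern solutions that depend smoothly on time. In a splitting iteration, however, every inner error enters all later right-hand sides and later guesses, so a guess that is excellent for the exact iterates may destabilize the inexact ones.

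In this paper we ask which of these implementations is best, and whether the best one has any delay at all. We give three answers.

1. For any splitting with $0<\rho<1$ and the normwise backward error criterion of [4], the optimal worst-case convergence factor is determined by a geometric mean of $\sigma_{\min}(zM-N)$ (Theorem 3.2). It equals $\rho$ on a whole interval of positive tolerances. The residual-updating scheme has a worst-case delay for every $\tau>0$.
2. For Hermitian splittings with positive definite $M$ and an energy-norm criterion, the threshold for the absence of delay is an explicit function of $\rho$, which increases from 0 to 1 (Theorems 4.3 and 4.4). The positive part holds for a larger class that includes the PMHSS iteration.
3. For each memory length, adaptive combinations are no better than fixed ones in the worst case (Theorem 2.3).

The lower bounds range over all inner solves that meet the tolerance. They use block diagonal systems whose order grows linearly with the memory.

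Several of our tools are borrowed. Theorem 2.1 is a small-gain estimate of the kind used for optimization methods in [7, 16], and conformal maps are used to optimize such methods in [21]. The geometric mean comes from Szegő's extremal problem [10]. Theorem 2.3 rests on the characterization of best uniform approximations in [20], which is applied in a related way to normal matrices in [17]. The last step of Theorem 4.4 follows Lempert's argument for extremal discs [15]. An analogous threshold, beyond which quantization no longer slows gradient descent, was found in [18] for a different error model. To our knowledge, the thresholds obtained here are new.

The paper is arranged as follows. Section 2 introduces the schemes and proves matching upper and lower bounds. Section 3 treats general splittings, and section 4 treats splittings with collinear eigenvalues. Section 5 contains examples, and section 6 concludes.

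Throughout, $\|\cdot\|$ is the Euclidean norm, $\kappa(M)=\|M\|\|M^{-1}\|$, and $\|v\|_B=(v^*Bv)^{1/2}$. The error is $e_k=x_k-x$, and $u$ is the unit roundoff. For a nonnegative function $\varphi$ we write

$$\operatorname{GM}_r(\varphi)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\varphi(re^{\mathrm it})\,dt\Big).$$

By Jensen's formula, $\operatorname{GM}_r(|z-a|)=\max\{r,|a|\}$.

## 2. Predictor-updating iteration schemes

Given $x_0$, put $x_j=x_0$ for $j<0$. A *rule with memory $L$* selects at step $k\ge1$ a predictor

$$y_k=\sum_{j=1}^Lc_jx_{k-j},\qquad \sum_{j=1}^Lc_j=1. \tag{2.1}$$

The coefficients may depend on $k$ and on the data in any way. The next iterate is computed from

$$g_k=Nx_{k-1}+b-My_k,\qquad Mh_k\approx g_k,\qquad x_k=y_k+h_k. \tag{2.2}$$

With exact inner solves, every rule produces the same iterates. The case $L=1$ is the residual-updating scheme.

The inner residual is $s_k=Mh_k-g_k=Mx_k-Nx_{k-1}-b$, so that

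$$Me_k=Ne_{k-1}+s_k. \tag{2.3}$$

The normwise criterion of [4] requires $(M+\Delta M_k)h_k=g_k$ with $\|\Delta M_k\|\le\tau\|M\|$. By [12, Theorem 7.1], this is equivalent to

$$\|s_k\|\le\tau\|M\|\,\|h_k\|. \tag{2.4}$$

We also consider the relative residual criterion

$$\|s_k\|\le\delta\|g_k\|. \tag{2.5}$$

Both have the form

$$\|s_k\|\le\eta\|d_k\|,\qquad d_k=C(x_k-y_k)-\beta s_k, \tag{2.6}$$

with $(C,\beta,\eta)=(I,0,\tau\|M\|)$ for (2.4) and $(C,\beta,\eta)=(M,1,\delta)$ for (2.5). We assume $\eta>0$. A *run* is any sequence that satisfies the criterion at every step. A rule is *delay-free* if all its runs satisfy $\limsup\|e_k\|^{1/k}\le\rho$. No smaller factor can be guaranteed, because exact solves are admissible.

### 2.1. Bounds for fixed rules and for the projection rule

A *fixed rule* has constant coefficients. We identify it with the polynomial $P(z)=z^L-\sum_jc_jz^{L-j}$, which belongs to the set $\mathcal P_L$ of monic polynomials of degree $L$ with $P(1)=0$. Define

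$$w(z)=\frac{P(z)}{z^{L-1}},\qquad \mathcal T_P(z)=w(z)C(zM-N)^{-1}-\beta I,\qquad \gamma_P(r)=\sup_{|z|>r}\|\mathcal T_P(z)\|.$$

The function $\mathcal T_P$ is rational and finite at infinity. If $\gamma_P(r)<\infty$, then $\mathcal T_P$ is analytic in a neighborhood of $\{|z|\ge r\}$, and $\gamma_P(r)$ is the maximum of its norm on $|z|=r$.

The following estimate includes a term $\varepsilon$ that will account for rounding errors.

**Theorem 2.1.** *Let $P\in\mathcal P_L$, $0<r<1$, and $\theta=\eta\gamma_P(r)<1$. Suppose that a sequence satisfies $\|s_k\|\le\eta\|d_k\|+\varepsilon$ for $1\le k\le K$, where $d_k$ is formed with the fixed rule $P$. Then*

$$\|e_K\|\le\|G^Ke_0\|+\frac{\Gamma_K}{1-\theta}\Big(\eta\,\alpha_P\,r^K\|e_0\|+\frac{\varepsilon}{\sqrt{1-r^2}}\Big), \tag{2.7}$$

*where*

$$\Gamma_K^2=\sum_{j=0}^{K-1}r^{-2j}\|G^jM^{-1}\|^2,\qquad \alpha_P=(\gamma_P(r)+\beta)\|M\|+\|C\|\max_{|z|=r}|\psi(z)|,$$

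*and $\psi(z)=1+\sum_{j=2}^Lc_j(z^{-1}+\dots+z^{1-j})$.*

*Proof.* Continue the sequence with $s_k=0$ for $k>K$. This does not change $d_1,\dots,d_K$. For large $|z|$ put

$$E(z)=\sum_{k\ge0}e_kz^{-k},\qquad S(z)=\sum_{k=1}^Ks_kz^{-k},\qquad D(z)=\sum_{k\ge1}d_kz^{-k}.$$

From (2.3) we get $(zM-N)E=z(Me_0+S)$. Since the coefficients $c_j$ sum to one, $x_k-y_k=e_k-\sum_jc_je_{k-j}$. As $e_j=e_0$ for $j<0$, this gives

$$\sum_{k\ge1}(x_k-y_k)z^{-k}=z^{-1}w(z)E(z)-\psi(z)e_0.$$

Therefore

$$D=\mathcal T_PS+(\mathcal T_P+\beta I)Me_0-\psi\,Ce_0.$$

The right-hand side is analytic for $|z|\ge r$, including infinity, so the identity holds on $|z|=r$. Write $\|s\|_K^2=\sum_{k=1}^Kr^{-2k}\|s_k\|^2$, and similarly for $d$. Parseval's identity gives

$$\|d\|_K\le\gamma_P(r)\|s\|_K+\alpha_P\|e_0\|.$$

The hypothesis gives $\|s\|_K\le\eta\|d\|_K+\varepsilon r^{-K}(1-r^2)^{-1/2}$. Hence

$$(1-\theta)\|s\|_K\le\eta\alpha_P\|e_0\|+\varepsilon r^{-K}(1-r^2)^{-1/2}.$$

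Finally, $e_K=G^Ke_0+\sum_{k=1}^KG^{K-k}M^{-1}s_k$. By the Cauchy–Schwarz inequality, the sum has norm at most $r^K\Gamma_K\|s\|_K$. ∎

Under (2.5), a good polynomial need not be known. Following Fischer [6], let the *projection rule* choose the coefficients in (2.1) so as to minimize $\|g_k\|$.

**Corollary 2.2.** *Let $P\in\mathcal P_L$, $\rho\le r<1$, $r>0$, and $\eta\gamma_P(r)<1$. Every run of the fixed rule $P$ satisfies (2.7) with $\varepsilon=0$. Moreover, $\|e_k\|=O(r^k)$ if $r>\rho$, and $\|e_k\|=O(\|G^k\|)$ if $r=\rho$. Under (2.5), the same holds for the projection rule with any memory at least $L$.*

*Proof.* If $r>\rho$, then $\Gamma_K$ is bounded and (2.7) gives the claim.

If $r=\rho$, then by continuity $\eta\gamma_P(r')<1$ for some $r'<\rho$. Let $\nu$ be the largest index of an eigenvalue of $G$ of modulus $\rho$. Then $\|G^j\|$ lies between two positive multiples of $(j+1)^{\nu-1}\rho^j$. Applying (2.7) with $r'$, we find

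$$r'^K\Gamma_K=\Big(\sum_{j<K}r'^{\,2(K-j)}\|G^jM^{-1}\|^2\Big)^{1/2}=O(K^{\nu-1}\rho^K),$$

as required.

For a run of the projection rule, let $y_k^P$ be the predictor that $P$ would form from the same iterates. Minimality gives

$$\|s_k\|\le\delta\|Nx_{k-1}+b-My_k^P\|=\delta\|M(x_k-y_k^P)-s_k\|.$$

The sequence is therefore also a run of the rule $P$. ∎

Fixed rules keep the accuracy of the residual-updating scheme. Consider (2.4) with $\tau\le1$ in floating-point arithmetic, and let $\Delta y_k$, $\Delta g_k$, and $\Delta x_k$ be the errors made in forming $y_k$, $g_k$, and $x_k$. The computed quantities, marked by hats, satisfy

$$s_k=-\Delta M_k\hat h_k+\Delta g_k+M\Delta x_k,\qquad \hat h_k=\hat x_k-y_k-\Delta y_k-\Delta x_k.$$

In the standard model [12], Theorem 2.1 thus applies with

$$\varepsilon=O(u)\Big(\|b\|+(\|M\|+\|N\|)\big(1+\textstyle\sum_j|c_j|\big)\max_{j\le K}\|\hat x_j\|\Big),$$

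where $O(u)$ depends on $n$ and $L$. For example, suppose that $\|G\|\le r_0<1$ and $\theta_0=\eta\gamma_P(r_0)<1$. The choice $r=\sqrt{r_0}$ bounds the rounding term in (2.7) by

$$\frac{\|M^{-1}\|\,\varepsilon}{(1-\theta_0)(1-r_0)}.$$

Apart from the size of the coefficients, the tolerance enters this bound only through $1-\theta_0$.

### 2.2. A lower bound for adaptive rules

We say that a splitting has an *$(r,L)$-obstruction* if there are a vector $b\ne0$ and a sequence $x_0=0,x_1,x_2,\dots$ with two properties:

- $\|e_k\|=r^k\|e_0\|$ for all $k$;
- (2.6) holds at every step for *every* predictor of the form (2.1).

Such a sequence is a run of all rules with memory $L$ at once, even of rules that know the solution. For $k\le L$, the predictors (2.1) fill the span of all earlier iterates, because $x_0=0$. Hence rules with unlimited memory are also covered for the first $L$ steps.

**Theorem 2.3.** *Fix $\eta$, $L$, and $r\le1$. Let $\mathcal F$ be a compact set of pairs $(M,N)$ of order $n$, each with $M$ nonsingular and $\rho(M^{-1}N)<r$. Suppose that for every $P\in\mathcal P_L$ some member of $\mathcal F$ has $\eta\gamma_P(r)\ge1$. Then a direct sum of at most $2L-1$ members of $\mathcal F$, with repetitions allowed, has an $(r,L)$-obstruction.*

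*Proof.* Let $\xi=(M,N,z,v)$ range over the compact set given by $(M,N)\in\mathcal F$, $|z|=r$, and $\|v\|=1$. Put

$$\phi(P,\xi)=\eta^2\|w(z)Cv-\beta(zM-N)v\|^2-\|(zM-N)v\|^2,\qquad \Phi(P)=\max_\xi\phi(P,\xi).$$

The hypothesis says that $\Phi\ge0$. Each $\phi(\cdot,\xi)$ is a convex quadratic function on $\mathcal P_L$, which is a real affine space of dimension $2L-2$. Since $C$ is nonsingular, $\Phi$ is coercive and has a minimizer $P_*$.

Consider the gradients $\nabla_P\phi(P_*,\xi)$ at the points $\xi$ where the maximum is attained. Their convex hull is compact and contains zero. Otherwise there would be a direction of strict descent for all these points, and by compactness $\Phi$ would decrease along it. By Carathéodory's theorem, there are $m\le2L-1$ such points $\xi_l=(M_l,N_l,z_l,v_l)$ and weights $p_l>0$ with sum one for which $\sum_lp_l\nabla_P\phi(P_*,\xi_l)=0$. Convexity now yields

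$$\sum_{l=1}^mp_l\,\phi(P,\xi_l)\ge\Phi(P_*)\ge0\qquad\text{for all }P\in\mathcal P_L. \tag{2.8}$$

Take the direct sum of the pairs $(M_l,N_l)$. For $k\ge0$, let $e_k$ have the blocks $\sqrt{p_l}\,z_l^kv_l$. Put $x=-e_0$, $b=Ax$, and $x_k=x+e_k$. Then $x_0=0$ and $\|e_k\|=r^k$.

Any predictor (2.1) at step $k$ can be written with $c_j=0$ for $j>k$. Let $P$ be the corresponding polynomial. The $l$th blocks of $s_k$ and $x_k-y_k$ are

$$\sqrt{p_l}\,z_l^{k-1}(z_lM_l-N_l)v_l\qquad\text{and}\qquad\sqrt{p_l}\,z_l^{k-1}w(z_l)v_l.$$

Consequently $\eta^2\|d_k\|^2-\|s_k\|^2=r^{2k-2}\sum_lp_l\phi(P,\xi_l)$, which is nonnegative by (2.8). ∎

Taking copies of one splitting changes neither $\|M\|$, $\rho$, nor $\gamma_P$. So for $\rho<r<1$ and each $L$, either a fixed rule gives a factor smaller than $r$ on any number of copies, or no rule does so on $2L-1$ copies. It remains to minimize $\gamma_P(r)$.

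## 3. General matrix splittings

In this section $0<\rho<1$. For $r\ge\rho$ define

$$\bar\sigma(r)=\operatorname{GM}_r\big(\sigma_{\min}(zM-N)\big).$$

Let $Q(z)=\prod(z-\lambda)^{\nu(\lambda)}$, where $\lambda$ runs over the distinct eigenvalues of $G$ of modulus $\rho$, and $\nu(\lambda)$ is the order of the pole of $(zM-N)^{-1}$ at $\lambda$. Let $q=\deg Q$. The matrix function $R(z)=Q(z)(zM-N)^{-1}$ is analytic and nonzero at every finite point with $|z|\ge\rho$.

**Lemma 3.1.** *The function $\bar\sigma$ is positive, continuous, and strictly increasing on $[\rho,\infty)$.*

*Proof.* Jensen's formula gives

$$\bar\sigma(r)=r^q/\operatorname{GM}_r(\|R\|), \tag{3.1}$$

which is positive and continuous. The function $\log\|(M-\zeta N)^{-1}\|$ is subharmonic for $|\zeta|<1/\rho$, and its mean over $|\zeta|=1/r$ is $\log(r/\bar\sigma(r))$. Hence $\bar\sigma(r)/r$ is nondecreasing. ∎

**Theorem 3.2.** *Let the inner solves satisfy (2.4).*

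(i) *If $\rho\le r<1$ and $\tau\|M\|<\bar\sigma(r)$, then there is a fixed rule $P$, depending on the splitting, $r$, and $\tau$, with $\tau\|M\|\gamma_P(r)<1$. Its runs satisfy $\|e_k\|=O(r^k)$ if $r>\rho$, and $\|e_k\|=O(\|G^k\|)$ if $r=\rho$.*

(ii) *If $\rho<r\le1$ and $\tau\|M\|\ge\bar\sigma(r)$, then for every $L$ a direct sum of at most $2L-1$ copies of the splitting has an $(r,L)$-obstruction.*

*Proof.* (i) The function $\Omega(z)=|z-1|\,\|R(z)\|$ is positive and continuous on $|z|=r$. By (3.1), $\operatorname{GM}_r(\Omega)=r^q/\bar\sigma(r)$.

Given $\epsilon>0$, choose a positive trigonometric polynomial $V$ with $1\le V\Omega^2\le(1+\epsilon)^2$ on this circle. By the Fejér–Riesz theorem, $V=a^2|U|^2$ there, where $a>0$ and $U$ is a monic polynomial, of degree $\ell$ say, with all its zeros in $|z|<r$. Taking geometric means in $a|U|\Omega\ge1$ gives $1/a\le r^{\ell+q}/\bar\sigma(r)$. Therefore

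$$|U|\,\Omega\le(1+\epsilon)\,r^{\ell+q}/\bar\sigma(r)\qquad\text{on }|z|=r.$$

Take $P=(z-1)QU$, of degree $L=q+\ell+1$. Then $\mathcal T_P=(z-1)UR/z^{q+\ell}$ is analytic for $|z|\ge r$, including infinity. The maximum principle gives $\gamma_P(r)\le(1+\epsilon)/\bar\sigma(r)$. Choose $\epsilon$ small and apply Corollary 2.2.

(ii) Every $P\in\mathcal P_L$ is monic and vanishes at 1, so $\operatorname{GM}_r(|P|)\ge r^{L-1}$. Hence

$$\gamma_P(r)\ge\operatorname{GM}_r(\|\mathcal T_P\|)=\frac{\operatorname{GM}_r(|P|)}{r^{L-1}\bar\sigma(r)}\ge\frac1{\bar\sigma(r)}.$$

Apply Theorem 2.3 with $\mathcal F=\{(M,N)\}$. ∎

By Lemma 3.1, the infimum over all rules of the worst-case convergence factor, taken over runs and copies, is

$$r_{\rm opt}(\tau)=\begin{cases}\rho,&\tau\|M\|\le\bar\sigma(\rho),\\ \bar\sigma^{-1}(\tau\|M\|),&\bar\sigma(\rho)<\tau\|M\|<\bar\sigma(1).\end{cases} \tag{3.2}$$

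For $\tau\|M\|\ge\bar\sigma(1)$, no rule guarantees convergence.

For comparison, the residual-updating scheme has $P=z-1$, and

$$\frac1{\gamma_P(r)}=\min_{|z|=r}\frac{\sigma_{\min}(zM-N)}{|z-1|}\longrightarrow0\qquad\text{as }r\downarrow\rho.$$

By Theorem 2.3 with $L=1$, it has a delayed run for every $\tau>0$, and no copies are needed. Prediction replaces a minimum over the circle by a geometric mean. An eigenvalue on the circle annihilates the minimum but not the mean.

**Corollary 3.3.** *Let $F=NM^{-1}$ and $\sigma_F=\operatorname{GM}_\rho(\sigma_{\min}(zI-F))$, which is positive. Under (2.5) with $\delta<\sigma_F/(1+\sigma_F)$, the projection rule is delay-free for every sufficiently large memory.*

*Proof.* Here $\mathcal T_P=w(zI-F)^{-1}-I$. The proof of Theorem 3.2(i), applied to the pair $(I,F)$, gives $P$ with $\gamma_P(\rho)\le1+(1+\epsilon)/\sigma_F$. Apply Corollary 2.2. ∎

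Two-step methods such as HSS [3] are also covered. Let $A=M_1-N_1=M_2-N_2$ and $G_i=M_i^{-1}N_i$, with $0<\rho(G_2G_1)<1$. Let the half-steps have backward errors $\tau_i$, and put $\eta_i=\tau_i\|M_i\|$. Predict each half-iterate from its own predecessors by the same polynomial. The stacked vectors $(x_{k-1/2},x_k)$ then satisfy (2.6) with $(C,\beta,\eta)=(I,0,1)$ for the pair

$$\begin{pmatrix}M_1/\eta_1&0\\-N_2/\eta_2&M_2/\eta_2\end{pmatrix},\qquad\begin{pmatrix}0&N_1/\eta_1\\0&0\end{pmatrix}.$$

Its iteration matrix has spectral radius $\rho(G_2G_1)$. A delay-free rule therefore exists whenever this pair has $\bar\sigma(\rho)>1$, which holds for all sufficiently small $\tau_1,\tau_2>0$. We do not claim that this two-step condition is sharp.

## 4. Collinear matrix splittings

We call a splitting *collinear* if $M=\omega B$, with $\omega\ne0$ a scalar and $B$ Hermitian positive definite, and if $\widetilde G=B^{1/2}GB^{-1/2}$ is normal with its eigenvalues on a straight line. This holds whenever $A$ is Hermitian and $M$ is Hermitian positive definite.

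The natural inner solver is then the conjugate gradient (CG) method. With $\bar x_k=M^{-1}(Nx_{k-1}+b)$, we use the criterion

$$\|x_k-\bar x_k\|_B\le\delta\,\|y_k-\bar x_k\|_B. \tag{4.1}$$

In the variable $B^{1/2}x$, this is (2.5) for the pair $(I,\widetilde G)$. The projection rule now minimizes $\|y_k-\bar x_k\|_B$. It is a Galerkin projection, and it is computable because $B\bar x_k$ is known.

Let $\mathcal K(r)=\int_0^{\pi/2}(1-r^2\sin^2t)^{-1/2}dt$, and define

$$\mu(r)=\frac\pi2\,\frac{\mathcal K(\sqrt{1-r^2})}{\mathcal K(r)},\qquad \delta_*(r)=\frac1{\cosh\mu(r)},\qquad 0<r<1. \tag{4.2}$$

We use two classical facts [14, Chapter II]. The unit disk slit along $[0,r]$ is conformally equivalent to an annulus whose radii have ratio $e^{\mu(r)}$. The function $\mu$ decreases continuously and strictly from $\infty$ to 0. Thus $\delta_*$ is an increasing bijection of $(0,1)$ onto itself.

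### 4.1. An ellipse and its conformal map

For $0<\delta<1$ put $\chi=\delta^2/(1-\delta^2)$ and

$$\mathcal E_\delta=\{X+\mathrm iY:\ \delta^2X^2+\chi Y^2\le1\}=\{f:\ |f-1|+|f+1|\le2/\delta\}.$$

**Lemma 4.1.** *For real $s$, the disk $\{f:\ \delta|f-\mathrm is|\le|1+\mathrm is|\}$ contains $\mathcal E_\delta$. Its boundary passes through a boundary point $f$ of $\mathcal E_\delta$ when $s=-\chi\operatorname{Im}f$.*

*Proof.* For $f=X+\mathrm iY$, expansion gives

$$|1+\mathrm is|^2-\delta^2|f-\mathrm is|^2=(1-\delta^2X^2-\chi Y^2)+(1-\delta^2)(s+\chi Y)^2.$$

Both statements follow. ∎

**Lemma 4.2.** *Let $\delta=\delta_*(r)$. Let $f_r$ map the unit disk conformally onto the interior of $\mathcal E_\delta$, with $f_r(0)=1$ and $f_r'(0)<0$. Then $f_r$ is analytic with nonzero derivative on the closed disk, and it is real and decreasing on $[-1,1]$. Moreover, $f_r(r)=-1$ and*

$$\big|\cos t+\chi\operatorname{Im}f_r(e^{\mathrm it})\,\sin t\big|\le1\qquad\text{for all real }t. \tag{4.3}$$

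*Proof.* The first assertions follow from the reflection principle and the symmetry of the ellipse.

Write $\mu=\mu(r)$. The semiaxes are $\cosh\mu$ and $\sinh\mu$, and $\chi=1/\sinh^2\mu$. Let $r'\in(0,1)$ satisfy $f_r(r')=-1$. Then $f_r$ maps the disk slit along $[0,r']$ onto the interior of the ellipse slit along $[-1,1]$. The latter is the image of $1<|\zeta|<e^\mu$ under $(\zeta+1/\zeta)/2$. Hence $\mu(r')=\mu$, and so $r'=r$.

By symmetry it suffices to prove (4.3) for $0<t<\pi$. The upper semicircle is mapped to the lower half of the boundary of the ellipse. Thus $f_r(e^{\mathrm it})=\cos(\vartheta+\mathrm i\mu)$ with $0<\vartheta<\pi$.

The arc $\{e^{\mathrm it'}:t\le t'\le2\pi-t\}$ is mapped onto $J=\{\cos(\vartheta'+\mathrm i\mu):|\vartheta'|\le\vartheta\}$. So the harmonic measure $h$ of $J$ in the ellipse satisfies $h(1)=(\pi-t)/\pi$. The function $h\circ\cos$ is bounded, nonnegative, and harmonic in the strip $|\operatorname{Im}\zeta|<\mu$. It has boundary value 1 on the two segments $(-\vartheta,\vartheta)\pm\mathrm i\mu$. The Poisson formula for the strip, evaluated at the origin, gives

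$$\frac{\pi-t}\pi\ge\int_{-\vartheta}^{\vartheta}\frac{dy}{2\mu\cosh(\pi y/2\mu)}=\frac2\pi\arctan\sinh\frac{\pi\vartheta}{2\mu}.$$

Therefore

$$\cot\frac t2\ge\sinh\frac{\pi\vartheta}{2\mu}\ge\frac{\sin\vartheta}{\sinh\mu}=-\chi\operatorname{Im}f_r(e^{\mathrm it})\ge0.$$

Since $\cot(t/2)\sin t=1+\cos t$, the expression inside the modulus in (4.3) lies in $[-1,\cos t]$. ∎

### 4.2. Bounds for the projection rule

**Theorem 4.3.** *Let $0<r_0<1$ and $0<\delta<\delta_*(r_0)$. There are numbers $L$ and $\alpha$, depending only on $r_0$ and $\delta$, with the following property. For every collinear splitting with $\rho<1$, every run of the projection rule with memory at least $L$ under (4.1) satisfies*

$$\|e_k\|_B\le(1+\alpha\sqrt k)\,r^k\|e_0\|_B,\qquad r=\max\{\rho,r_0\}. \tag{4.4}$$

*Also $\|e_k\|_B=O(r^k)$, with a constant that may depend on the splitting. The same bounds hold for a fixed rule with memory $L$ that depends only on $r_0$, $\delta$, $r$, and the line containing the eigenvalues. If $\delta<r_0/(2+r_0)$, one can take $L=3$.*

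*Proof.* We first find $\delta'\in(\delta,1)$ and a polynomial $f$ such that

$$f(0)=1,\qquad f(r_0)=-1,\qquad f(\zeta)\in\mathcal E_{\delta'}\quad\text{for }|\zeta|\le1. \tag{4.5}$$

Take $\delta<\delta'<\delta_*(r_0)$, so that $\mathcal E_{\delta_*(r_0)}$ lies in the interior of $\mathcal E_{\delta'}$. The Taylor polynomials of $f_{r_0}$ converge uniformly on the closed disk. One of sufficiently high degree satisfies (4.5), after a small correction of its linear coefficient that restores the value at $r_0$.

If $\delta<r_0/(2+r_0)$, take instead $f=1-2\zeta/r_0$ and $\delta'=r_0/(2+r_0)$. Then (4.5) holds because $|f-1|+|f+1|\le2+4/r_0$.

The line containing the eigenvalues meets the circle $|z|=r$ at two points $a_1,a_2$, which may coincide. Put

$$H(z)=\frac{(z-a_1)(z-a_2)}{2z},\qquad w(z)=H(z)\big(1+f(r_0/z)\big),\qquad L=\deg f+2.$$

By (4.5), $P=z^{L-1}w$ belongs to $\mathcal P_L$.

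For $|z|=r$, the point

$$z-H(z)=\tfrac12\big(z+a_1+a_2-a_1a_2\bar z/r^2\big)$$

is the foot of the perpendicular from $z$ to the line. Hence, if $\lambda$ is an eigenvalue and $z\ne a_1,a_2$, then $z-\lambda=H(z)(1+\mathrm is)$ for some real $s$. By Lemma 4.1,

$$\Big|\frac{w(z)}{z-\lambda}-1\Big|=\frac{|f(r_0/z)-\mathrm is|}{|1+\mathrm is|}\le\frac1{\delta'}. \tag{4.6}$$

The function $w(z)/(z-\lambda)$ is analytic for $|z|\ge r$, including infinity, because an eigenvalue of modulus $r$ must equal $a_1$ or $a_2$. The maximum principle and the normality of $\widetilde G$ give $\gamma_P(r)\le1/\delta'$ for the pair $(I,\widetilde G)$.

Now apply Corollary 2.2. In (2.7) we have $\theta\le\delta/\delta'<1$ and $\Gamma_k\le\sqrt k$. The constant $\alpha_P$ is bounded in terms of $f$, $r_0$, and $\delta'$, since $|a_1|,|a_2|<1$ and $r\ge r_0$. This proves (4.4). The bound $O(r^k)$ also follows from Corollary 2.2, since $\|\widetilde G^k\|=\rho^k$. ∎

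With $r_0=\rho>0$, the theorem shows that the projection rule with sufficient memory is delay-free for every $\delta<\delta_*(\rho)$. Since $\delta_*(r_0)\to1$ as $r_0\to1$, it also shows that sufficient memory gives convergence for every $\delta<1$.

### 4.3. Sharpness of the threshold

**Theorem 4.4.** *Let $0<\rho<1$ and $\delta_*(\rho)<\delta<1$. There is an $r\in(\rho,1)$, depending only on $\rho$ and $\delta$, with the following property. For every $L$, some splitting with $M=I$ and $N$ real diagonal, of order at most $2L$ and spectral radius $\rho$, has an $(r,L)$-obstruction under (4.1).*

*Proof.* Let $\mathcal F$ be the set of scalar pairs $(1,\lambda)$ with $-\rho\le\lambda\le\rho$. It suffices to find an $r$ for which the hypothesis of Theorem 2.3 holds for all $L$. We can then append the diagonal entry $\rho$ to $N$, and a zero component to all vectors.

Suppose that there is no such $r$. Then there are numbers $r_j\downarrow\rho$ and fixed rules, with associated functions $w_j$, such that

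$$\delta\,|w_j(z)-(z-\lambda)|\le|z-\lambda|\qquad\text{for }|z|>r_j,\ -\rho\le\lambda\le\rho. \tag{4.7}$$

The case $\lambda=0$ shows that the functions $w_j(z)/z$ are uniformly bounded. They equal 1 at infinity and 0 at $z=1$. By Montel's theorem, a subsequence of the $w_j$ converges to a function $w$ that is analytic for $|z|>\rho$, has the same normalizations, and satisfies (4.7) there.

Put $H(z)=(z^2-\rho^2)/(2z)$ and

$$f(\zeta)=\frac{w(\rho/\zeta)}{H(\rho/\zeta)}-1,\qquad|\zeta|<1.$$

Then $f$ is analytic, $f(0)=1$, and $f(\rho)=-1$. Taking $\lambda=\pm\rho$ in (4.7) gives $|w|\le(1+1/\delta)\min_\pm|z\pm\rho|$. On the other hand, $|H|\ge\frac12\min_\pm|z\pm\rho|$, because $\max_\pm|z\pm\rho|\ge|z|$. Thus $f$ is bounded, and it has radial limits almost everywhere.

Define $\rho'>\rho$ by $\delta_*(\rho')=\delta$, and let $f_*=f_{\rho'}$. Take a point $\zeta=e^{\mathrm it}\ne\pm1$ at which $f$ has a radial limit, and set

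$$z=\rho e^{-\mathrm it},\qquad s=-\chi\operatorname{Im}f_*(\zeta),\qquad\lambda=\rho(\cos t-s\sin t).$$

By (4.3), $\lambda\in[-\rho,\rho]$. Since $H(z)=-\mathrm i\rho\sin t$, we have $z-\lambda=H(z)(1+\mathrm is)$. Passing to the radial limit in (4.7) with this $\lambda$ gives

$$\delta|f(\zeta)-\mathrm is|\le|1+\mathrm is|.$$

By Lemma 4.1, the disk described by this inequality contains $\mathcal E_\delta$ and touches it at $f_*(\zeta)$. The two sets therefore have the same outer normal there, namely $\zeta f_*'(\zeta)$. It follows that

$$\operatorname{Re}\frac{f(\zeta)-f_*(\zeta)}{\zeta f_*'(\zeta)}\le0 \tag{4.8}$$

almost everywhere on the unit circle.

The quotient in (4.8) is bounded and analytic in the disk, because $f(0)=f_*(0)$. Hence (4.8) also holds inside the disk. At $\zeta=\rho$ we have $f(\rho)=-1$ and $f_*'(\rho)<0$, so (4.8) gives $f_*(\rho)\le-1=f_*(\rho')$. As $f_*$ is decreasing, this contradicts $\rho<\rho'$. ∎

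The expansions $\mu(r)\sim\log(4/r)$ as $r\to0$, with an error that tends to zero, and the identity $\mu(r)\mu(\sqrt{1-r^2})=\pi^2/4$ give

$$\delta_*(\rho)\sim\frac\rho2\quad(\rho\to0),\qquad1-\delta_*(\rho)\sim\frac{\pi^4}{8\log^2(1-\rho)}\quad(\rho\to1).$$

Thus, with the best implementation, a slower outer iteration tolerates cruder inner solves without any delay. The residual-updating scheme behaves in the opposite way. For $M=1$ and $N=-\rho$, it admits a run with factor $\rho+\delta(1+\rho)$, so convergence can fail as soon as $\delta\ge(1-\rho)/(1+\rho)$. Table 1 evaluates these formulas.

**Table 1.** *Thresholds on $\delta$ for Hermitian splittings with positive definite $M$, rounded to four decimals.*

| $\rho$ | 0.5 | $1/\sqrt2$ | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|---|
| residual updating, convergence guaranteed | 0.3333 | 0.1716 | 0.0526 | 0.0050 | 0.0005 |
| memory three, no delay (sufficient) | 0.2000 | 0.2612 | 0.3103 | 0.3311 | 0.3331 |
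| sufficient memory, no delay (sharp) | 0.2634 | 0.3985 | 0.5804 | 0.7779 | 0.8661 |

The function $H$ also gives explicit bounds for the backward error criterion.

**Corollary 4.5.** *Let the splitting be collinear, let $\rho\le r<1$ with $r>0$, and let the inner solves satisfy (2.4). Let $a_1,a_2$ be the points where the line containing the eigenvalues meets $|z|=r$. If $\tau\kappa(M)<r/(2+2r)$, then the rule $P=(z-1)(z-a_1)(z-a_2)$ gives $\|e_k\|=O(r^k)$. If $\rho>0$ and $\tau\kappa(M)<\rho/2$, then some fixed rule is delay-free.*

*Proof.* We have $zM-N=\omega B^{1/2}(zI-\widetilde G)B^{1/2}$, and $|H(z)|$ is the distance from a point $z$ of the circle to the line. Hence

$$\sigma_{\min}(zM-N)\ge\sigma_{\min}(M)\,|H(z)|\qquad\text{on }|z|=r.$$

For the stated rule, $w=2(z-1)H/z$, and so $\gamma_P(r)\le2(1+r)/(r\,\sigma_{\min}(M))$. Corollary 2.2 gives the first claim. For $r=\rho$, the same inequality gives $\bar\sigma(\rho)\ge\sigma_{\min}(M)\rho/2$, and Theorem 3.2 gives the second. ∎

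## 5. Examples

*Example 5.1 (Hermitian splittings).* Let $A$ be Hermitian, let $M$ be Hermitian positive definite, and let $r<1$ be a positive upper bound for $\rho$. Then $a_1=r$ and $a_2=-r$, and the rule with memory three is

$$y_k=x_{k-1}+r^2(x_{k-2}-x_{k-3}).$$

It gives $\|e_k\|=O(r^k)$ if $\delta<r/(2+r)$ in (4.1), or if $\tau\kappa(M)<r/(2+2r)$ in (2.4).

A single step of preconditioned CG satisfies (4.1) with $\delta=(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of the preconditioned inner matrix. Theorem 4.3 therefore has the following consequence. For every $\kappa$ there are $r_0<1$ and $L$ such that, in exact arithmetic, *one* inner CG step after projection onto $L$ iterates retains the exact convergence factor of every such splitting with $r_0\le\rho<1$.

*Example 5.2 (PMHSS).* Let $A=W+\mathrm iT$, where $W$ and $T$ are real symmetric positive semidefinite and $B=W+T$ is positive definite. The PMHSS iteration [2], in the form tested in [4], has $M=(1+\mathrm i)B$ and $N=T+\mathrm iW$. Then

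$$\widetilde G=\tfrac{1-\mathrm i}2I+\mathrm i\,B^{-1/2}WB^{-1/2}.$$

The splitting is collinear, with eigenvalues on the segment between $(1\pm\mathrm i)/2$, and $1/2\le\rho\le1/\sqrt2$. By Theorem 4.3 with $r_0=1/2$, projection onto three iterates is delay-free for all such $W$ and $T$ whenever $\delta<1/5$.

The fixed rule

$$y_k=2x_{k-1}-\tfrac32x_{k-2}+\tfrac12x_{k-3}$$

needs no inner products. It retains the universal factor $1/\sqrt2$ if $\delta\le0.26$ in (4.1), or if $\tau\kappa(M)\le0.2$ in (2.4).

*Example 5.3 (eigenvalues filling a circle).* Let $M=I$ and $N=\rho\operatorname{diag}(e^{2\pi\mathrm ij/n})_{j=1}^n$. Then

$$\bar\sigma(\rho)=\rho\exp\Big(\frac n\pi\int_0^{\pi/n}\log\big(2\sin\tfrac t2\big)\,dt\Big)\le\frac{\pi\rho}{en}.$$

The delay-free interval in (3.2) is therefore nonempty for each $n$, but it shrinks to zero as $n$ grows. Even for normal iteration matrices, a tolerance independent of the dimension requires information about the spectrum beyond its radius.

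## 6. Concluding remarks

The convergence delay of an inexact splitting iteration depends on the implementation, just as its attainable accuracy does. For every splitting with $0<\rho<1$, an equivalent implementation removes the delay for all sufficiently small fixed tolerances. The worst-case threshold is a geometric mean of smallest singular values under the normwise backward error criterion. It is $\operatorname{sech}\mu(\rho)$ for Hermitian splittings with positive definite $M$ under the energy-norm criterion. Beyond these thresholds, adaptive combinations of finitely many iterates cannot prevent a delay in the worst case.

The lower bounds allow arbitrary inner errors within the tolerance, and a particular inner solver may behave better. We have kept the outer iteration fixed and have not considered its acceleration. The rounding error bound covers fixed rules only. Componentwise criteria, the memory needed near the thresholds, and the sharp region of tolerances $(\tau_1,\tau_2)$ for two-step methods remain open.
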